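# Semismooth Newton methods for a class of scalar boundary obstacle problems: bounded, logarithmic and polynomial iteration counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set method is analyzed for boundary obstacle problems whose Schur complement is a translation invariant M-matrix on a periodic grid of width $h$, with entries comparable to those of the square root of the Laplacian. Three regimes are established for the number of iterations needed to reach a fixed accuracy in the energy norm. From any initial guess, this number is bounded independently of $h$ for every continuous load, and it is $O(\log(1/h))$ for every bounded load. For the usual start from the unconstrained solution and a small tolerance, a single bounded load attains the logarithmic bound on all fine meshes. For each $p<\infty$, a single load in $L^p$ forces $h^{-a/p}$ iterations, with $a>0$. For obstacles, the corresponding threshold is Lipschitz continuity. The lower bounds for loads are also proved for linear finite elements on a square with mixed boundary conditions.

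## 1. Introduction

Eliminating the unconstrained unknowns from a discretized contact problem leaves a quadratic program for the gap $u$ on the set $B$ of contact nodes:

$$\text{minimize}\quad \tfrac12\langle Su,u\rangle-\langle f,u\rangle\quad\text{subject to } u\in\mathbb R^B,\ u\ge0. \tag{1}$$

Here $S$ is the Schur complement of the stiffness matrix, and $f$ collects the load and the obstacle. The solution $u^*$ and its multiplier $\lambda^*$ satisfy

$$Su^*+\lambda^*=f,\qquad u^*\ge0,\qquad \lambda^*\le0,\qquad \langle u^*,\lambda^*\rangle=0. \tag{2}$$

A standard solver for (2) is the primal-dual active set method, which is a semismooth Newton method [4]. Hintermüller, Kovtunenko and Kunisch [5] proved its global and monotone convergence for boundary constraints under an M-matrix condition. In their experiments, halving the mesh size $h$ costs about one additional iteration [5, Tables 1, 2 and 4].

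The general theory does not account for this behavior. For M-matrices it bounds the iteration count by a multiple of the number of nodes [2], also for nonlocal operators [3]. Mesh independence results such as [6] require semismoothness in function space, which is not available here.

The closest work is that of Papadopoulos and Hintermüller [9]. For thin obstacle and Signorini problems with smooth data they observe the same additive growth, together with an initial phase of mesh independent linear convergence. They prove a global rate that depends on the violation of dual feasibility, and sublinear convergence in function space for a planar thin obstacle problem. This leaves open whether slow growth is guaranteed by the boundary location of the constraint or depends on the data.

We show that it depends on the data, and we locate the threshold. Let the contact boundary be the $d$-dimensional torus with a uniform grid. Let $S$ be a translation invariant M-matrix with a kernel comparable to $|x-y|^{-d-1}$ (Assumption (H) below). The standard discretization of the Laplacian in a periodic slab is an example. Write $k_h(\varepsilon)$ for the number of iterations needed to reach the energy error $\varepsilon$. For small fixed $\varepsilon$ we obtain the following orders of growth, with a constant $a>0$.

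| Data | Upper bound (all data, any start) | Lower bound (some data, start as in [5]) |
|---|---|---|
| load in $L^p$, $1\le p<\infty$ | $h^{-2d/p}\log(1/h)$ | $h^{-a/p}$ |
| load in $L^\infty$ | $\log(1/h)$ | $\log(1/h)$ |
| continuous load | $1$ | |
| obstacle in $C^\gamma$, $0<\gamma<1$ | $h^{-2(1-\gamma)}\log(1/h)$ | $h^{-a(1-\gamma)}$ for infinitely many $h$ |
| Lipschitz obstacle | $\log^3(1/h)$ | |
| obstacle in $C^{1,\gamma}$ | $1$ | |

The data in the last column do not depend on $h$. For Hölder continuous loads the mesh independent rate that we prove is algebraic. We also show that no bound on a $C^m$ norm of the load guarantees a geometric rate.

The upper bounds concern a fixed tolerance, not exact termination, while the lower bounds apply to both. The exponents in the power laws are not claimed to be optimal. Finite element matrices for the Lamé system, whose Schur complements need not be M-matrices, are not covered.

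Section 2 states the algorithm and its comparison properties. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 verifies (H) for model problems and transfers the lower bounds for loads to the square used in [5].

## 2. The algorithm and its comparison properties

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, $d\ge1$, with the distance $|\cdot|$ induced by the maximum norm. For $h=1/N$, $N\ge3$, let $B=h\mathbb Z^d/\mathbb Z^d$. Put $\langle u,v\rangle=h^d\sum_{x\in B}u(x)v(x)$, and let $\|\cdot\|_p$ denote the corresponding discrete norms.

**Assumption (H).** *There is $\Lambda\ge1$ such that, for every $h$,*

$$Su(x)=\kappa u(x)+h^d\sum_{y\ne x}j(x-y)\big(u(x)-u(y)\big),$$

*where $\kappa$ and $j$ may depend on $h$ and satisfy*

$$\Lambda^{-1}\le\kappa\le\Lambda,\qquad j(z)=j(-z),\qquad \Lambda^{-1}\le |z|^{d+1}j(z)\le\Lambda .$$

Positive constants $c,C$ depend only on $d$, $\Lambda$ and any parameters shown as subscripts. The energy norm is $\|u\|_S=\langle Su,u\rangle^{1/2}$, and it satisfies $\|u\|_S\ge\Lambda^{-1/2}\|u\|_1$. We write

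$$Ju(x)=h^d\sum_{y\neq x}j(x-y)u(y),$$

so that $S+J$ is a positive multiple of the identity.

A load $g\in L^1(\mathbb T)$ and an obstacle $\psi\in C(\mathbb T)$ enter (1) through

$$f=g_h-S\psi .$$

Here $g_h(x)$ is the mean of $g$ weighted by the multilinear hat function at $x$, and $\psi$ is evaluated at the nodes.

The *maximum principle* states that $v\ge0$ whenever $Sv\ge0$ on a set $U\subset B$ and $v\ge0$ off $U$. Let $G_Uf$ be the function that vanishes off $U$ and satisfies $SG_Uf=f$ on $U$. The operator $G=G_B=S^{-1}$ has nonnegative entries, and its norms with respect to $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are at most $\Lambda$.

By (H), for all $r>0$,

$$h^d\sum_{|z|\ge r}j(z)|z|^s\le C_sr^{s-1}\ \ (0\le s<1),\qquad h^d\sum_{0<|z|\le r}j(z)|z|^s\le C_sr^{s-1}\ \ (s>1). \tag{3}$$

For $0<r\le1$ let $\chi_{x,r}$ be a standard smooth cutoff with values in $[0,1]$, equal to $1$ for $|y-x|\le r$ and to $0$ for $|y-x|>2r$. For $r\ge1/4$ take $\chi_{x,r}=1$. Its second differences with increment $z$ are bounded by $C\min(1,|z|^2/r^2)$. Since $j$ is even, (3) gives

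$$\|S\chi_{x,r}\|_\infty\le C/r. \tag{4}$$

**Algorithm 1.**

(0) *Choose $\alpha>0$ and $(u^0,\lambda^0)$, and set $k=0$.*

(1) *Let $I^k=\{u^k+\alpha\lambda^k\ge0\}$. The remaining nodes are called active.*

(2) *Compute $u^{k+1}=G_{I^k}f$ and $\lambda^{k+1}=f-Su^{k+1}$.*

(3) *Increase $k$ by one and return to step (1).*

The sequence is constant once it reaches the solution. The *standard start*, used in [5], is $u^0=Gf$, $\lambda^0=0$. We define

$$k_h(\varepsilon)=\min\{k\ge1:\ \|u^*-u^k\|_S\le\varepsilon\}.$$

We use the following result from [5, Theorem 3.1]; see also [4, Theorem 3.2]. For a nonsingular M-matrix and any start, the iterates converge, and

$$u^k\le u^{k+1}\le u^*\quad(k\ge1),\qquad u^k\ge0\quad(k\ge2). \tag{5}$$

If $k\ge1$ and $u^k\ge0$, then $I^k=\{f+Ju^k\ge0\}$. Indeed, both sets contain $I^{k-1}$, and off $I^{k-1}$ we have $u^k=0$ and $\lambda^k=f+Ju^k$. Define

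$$v^0(f)=0,\qquad v^{k+1}(f)=G_{\{f+Jv^k(f)\ge0\}}f .$$

If $I^0=\emptyset$, then $u^{k+1}=v^k(f)$. Hence $v^k(f)$ is nonnegative and increases with $k$. The map $f\mapsto v^k(f)$ commutes with grid translations and with multiplication by positive numbers.

**Lemma 2.1.** *Under (H) the following hold.*

(a) *If $f\le f'$, then $v^k(f)\le v^k(f')$.*

(b) *For any start, $v^k(f)\le u^{k+2}$.*

(c) *For every $w\ge0$, $u^*\le w+G(f-Sw)^+$.*

*Proof.* Let $f\le f'$ and $v\le v'$. Then $I=\{f+Jv\ge0\}$ is contained in $I'=\{f'+Jv'\ge0\}$. If $G_{I'}f'\ge0$, the maximum principle on $I$ gives $G_If\le G_{I'}f'$. Now (a) and (b) follow by induction, using (5).

The right-hand side in (c) is nonnegative, and its image under $S$ is at least $f$. Since $Su^*=f$ on $\{u^*>0\}$, the maximum principle on this set proves (c). □

## 3. Global convergence results

The wrong-signed part of the multiplier cannot concentrate near a node that remains active. The next lemma makes this precise.

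**Lemma 3.1.** *Assume (H). Let $|f|\le F$, let $v\ge0$ satisfy $f-Sv\ge-F$, and put $\mu=(f-Sv)^+$. If $v(x)=0$ and $h\le r\le1$, then*

$$h^d\sum_{|y-x|\le r}\mu(y)\le Cr^d\big(F+Jv(x)\big).$$

*Proof.* Let $\chi=\chi_{x,r}$. Since $\mu\le 2F-Sv$, the left-hand side is at most $CFr^d-\langle v,S\chi\rangle$. It therefore suffices to show that

$$-S\chi(y)\le Cr^dj(x-y)\qquad\text{for }y\ne x.$$

For $|y-x|\le4r$ this follows from (4) and the lower bound on $j$. For $|y-x|>4r$ we have $-S\chi(y)=J\chi(y)\le Cr^d|y-x|^{-d-1}$. □

For $\rho\ge0$ put $f^\rho(x)=\min\{f(y):y\in B,\ |y-x|\le\rho\}$.

**Theorem 3.1.** *Assume (H), and let $|f|\le F$. For any start, any $K\ge1$ and any $\rho\in[0,1/2]$,*

$$\|u^*-u^{K+2}\|_1\le C\|f-f^\rho\|_1+\frac{CF}{K}\log\min\Big\{\frac1h,\frac K\rho\Big\}, \tag{6}$$

*where $K/0=\infty$. Moreover, $\|u^*-u^k\|_S^2\le F\|u^*-u^k\|_1$ for $k\ge2$.*

The proof combines a count of maximal dyadic cubes, in the spirit of Stein [11], with shifts of the data, as in Krylov's shaking of coefficients [7].

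*Proof.* Let $m=\lfloor\rho/(Kh)\rfloor$. For $0\le k\le K$ set

$$f_k=f^{(K-k)mh},\qquad w_k=v^k(f_k),\qquad \mu_k=(f_k-Sw_k)^+ .$$

Then $f^\rho\le f_k\le f$. Put $A_0=B$ and $A_k=\{f_k+Jv^{k-1}(f_k)<0\}$ for $k\ge1$, so that $w_k=G_{B\setminus A_k}f_k$. Off $A_k$ we have $f_k-Sw_k=0$ and $f_k+Jw_k\ge0$. On $A_k$ we have $f_k-Sw_k=f_k+Jw_k\ge-F$.

For $z\in B$ with $|z|\le mh$ we have $f_{k+1}\ge f_k(\cdot+z)$. Lemma 2.1(a) and translation invariance give

$$(f_k+Jw_k)(x+z)\le\big(f_{k+1}+Jv^k(f_{k+1})\big)(x)<0\qquad\text{for }x\in A_{k+1}.$$

Consequently $A_{k+1}\subset A_k$ and $Jw_k\le F$ on $A_{k+1}$. In addition, $\mu_k$ vanishes within distance $mh$ of $A_{k+1}$.

Choose $n\ge1$ with $2^{-n}\le(m+1)h<2^{1-n}$. Since $(m+1)h\ge\max(h,\rho/K)$, the number $n$ is at most $C$ times the logarithm in (6). We claim that

$$\|\mu_k\|_1\le CFn/K\qquad\text{for some }k\le K. \tag{7}$$

If some $A_k$ is empty, then $\mu_k=0$. Suppose that none is empty, and let $k<K$.

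Two nodes in a half-open dyadic cube of side $2^{-n}$ are at distance at most $mh$. Hence each node with $\mu_k>0$ lies in a maximal dyadic cube $Q$ that misses $A_{k+1}$, and the side of $Q$ is one of $2^{-1},\dots,2^{-n}$. This cube meets $A_k$, and its parent contains a node of $A_{k+1}$. Lemma 3.1 at that node gives

$$h^d\sum_{y\in Q}\mu_k(y)\le CF\operatorname{vol}(Q).$$

The sets $A_k$ are nested, so a given cube meets $A_k$ and misses $A_{k+1}$ for at most one $k$. The cubes of each size have total volume one. Thus $\sum_{k<K}\|\mu_k\|_1\le CFn$, which proves (7).

For the index in (7), Lemma 2.1 yields $w_k\le v^K(f)\le u^{K+2}$ and

$$0\le u^*-u^{K+2}\le G(f-Sw_k)^+\le G(\mu_k+f-f^\rho).$$

This proves (6).

Finally, let $k\ge2$. By (5), $u^k$ vanishes wherever $u^*$ does, so $\langle Su^*,u^k\rangle=\langle f,u^k\rangle$. Also $\langle Su^k,u^k\rangle=\langle f,u^k\rangle$ and $\langle Su^*,u^*\rangle=\langle f,u^*\rangle$. Therefore $\|u^*-u^k\|_S^2=\langle f,u^*-u^k\rangle\le F\|u^*-u^k\|_1$. □

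**Corollary 3.1.** *Assume (H), and let the start be arbitrary.*

(a) *If $|f|\le F$ and $0<\varepsilon\le F$, then*

$$k_h(\varepsilon)\le C(F/\varepsilon)^2\log(1/h).$$

*One can take $F=h^{-d/p}\|g\|_{L^p}+\|S\psi\|_\infty$ for any $1\le p\le\infty$. The last term is $O(h^{\gamma-1})$ for $\psi\in C^\gamma$, $0<\gamma<1$, and $O(\log(1/h))$ for Lipschitz $\psi$.*

(b) *If $g$ is Riemann integrable and $\psi\in C^{1,\gamma}$ for some $\gamma\in(0,1]$, then $\sup_hk_h(\varepsilon)<\infty$ for every $\varepsilon>0$. If in addition $g$ is Hölder continuous, then*

$$\|u^*-u^k\|_S^2\le C_{g,\psi}\,\frac{\log k}{k}\qquad\text{for all }h\text{ and all }k\ge4.$$

*Proof.* For (a) take $\rho=0$ in Theorem 3.1. The bounds on $f$ follow from Jensen's inequality, (3), and $h^d\sum_z j(z)|z|\le C\log(1/h)$.

For (b), second differences and (3) give $\|S\chi\|_\infty\le C_\gamma\|\chi\|_{C^{1,\gamma/2}}$. Apply this to $\chi=\psi$ and to $\chi=\psi(\cdot+z)-\psi$. It shows that $S\psi$ is bounded and Hölder continuous with exponent $\gamma/2$, uniformly in $h$. The hat functions sum to one, so

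$$\|f-f^\rho\|_1\le\int_{\mathbb T}\ \operatorname*{osc}_{|y-x|\le\rho}g(y)\,dx+C_\psi\rho^{\gamma/2}.$$

The right-hand side is independent of $h$ and tends to zero with $\rho$. In (6) choose first $\rho$ and then $K$. In the Hölder case take for $\rho$ a sufficiently high power of $1/K$. □

## 4. Stagnation results

We construct a long decreasing chain of sets of very small volume. If one of these sets is held at zero and a unit load acts elsewhere, the gap stays uniformly small. The set therefore carries almost the whole load. Nevertheless, the reaction on the *next* set of the chain is moderate. A moderate pressure on the largest set then prevents Algorithm 1 from advancing by more than one set per iteration. The construction was suggested by binary search with one-sided lies [10], but uses no result from that theory.

Assumption (H) is in force throughout this section. Let $M\ge3$ be odd and put $r_i=M^{-i}$. The half-open cubes of side $r_i$ that tile $\mathbb T$ are called $i$-cubes. Each has $M^d$ children, and the middle child is called *central*.

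Fix $n\ge1$ with $r_n\ge h$. For $i\ge0$ let $X_i$ be the set of nodes that lie in no central $l$-cube with $i<l\le n$. Thus $X_i$ is an array of discrete Sierpiński carpets, and $X_i=B$ for $i\ge n$.

**Lemma 4.1.** *The number $M$ can be chosen, depending only on $d$ and $\Lambda$, so that $G_{B\setminus X_i}1\le Cr_i$ for all $i\ge0$.*

*Proof.* Let $i<n$ and $M\ge2\sqrt d$. Until $M$ is chosen, constants do not depend on it.

For $i\le l\le n$, call an $l$-cube *retained* if it lies in no central $l'$-cube with $i<l'\le l$. Every retained cube contains a retained $n$-cube, and hence a node of $X_i$. Let $\delta(y)$ be the Euclidean distance in $\mathbb T$ from $y$ to $X_i$. The noncentral children of a retained $l$-cube with $l<n$ are retained, so

$$\delta\le2\sqrt d\,r_{l+1}\quad\text{at the nodes of every retained $l$-cube}. \tag{8}$$

In particular, $\delta\le r_i$ on $B$.

Fix a node $x\notin X_i$. Put $\delta_0=\delta(x)\ge h$, and let $p\in X_i$ be nearest to $x$. We first show that

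$$Y=\{y\in B:\ |y-p|\le\delta_0,\ \delta(y)\le2\sqrt d\,\delta_0/M\}$$

has at least $c(\delta_0/h)^d$ elements. If $\delta_0\le r_n$, the $n$-cube containing $p$ supplies $\lfloor\delta_0/h\rfloor^d$ such nodes.

Otherwise $r_{l+1}<\delta_0\le r_l$ for some $i\le l<n$. In the $l$-cube containing $p$, choose a cubic block of $\lfloor\delta_0/r_{l+1}\rfloor^d$ children that contains $p$. At most one of them is central, and the one containing $p$ is not. Hence at least half are retained. Each of these has at least $(r_{l+1}/(2h))^d$ nodes, all of which belong to $Y$ by (8). This proves the bound on the size of $Y$.

Now let $w=\delta^\gamma$ with $0<\gamma\le1/2$. For suitable representatives in $\mathbb R^d$ we have $w(x+z)\le|x+z-p|_2^\gamma$, with equality at $z=0$. Taylor's formula and the inequality $(1+s)^\gamma-1\le2\gamma\sqrt s$ give

$$\begin{aligned}w(x+z)+w(x-z)-2w(x)&\le C\gamma\,\delta_0^{\gamma-2}|z|^2&&\text{if }|z|_2<\delta_0/2,\\ w(x+z)-w(x)&\le C\gamma\,\delta_0^{\gamma-1/2}|z|^{1/2}&&\text{if }|z|_2\ge\delta_0/2.\end{aligned}$$

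Suppose that $(2\sqrt d/M)^\gamma\le1/2$. Then every $y\in Y$ satisfies $w(y)\le w(x)/2$, $|y-x|_2\ge\delta_0/2$ and $|y-x|\le2\delta_0$. Treating $Y$ separately and using (3) for the other nodes, we obtain

$$Sw(x)\ge(c-C\gamma)\,\delta_0^{\gamma-1}.$$

Fix $\gamma$ with $C\gamma\le c/2$, and then fix $M$. We have $Sw\ge cr_i^{\gamma-1}$ off $X_i$, and $0\le w\le r_i^\gamma$. The maximum principle finishes the proof. □

Keep this $M$. Fix an even smooth function $b:\mathbb T\to[0,1]$ that is supported in the interior of the central $1$-cube and equals $1$ on the central child of that cube. With $\beta=M^{-2d}/8$, define

$$\sigma_i(x)=\exp\Big(\sum_{0\le l<\min(i,n)}b(M^lx)-\beta i\Big),\qquad \varphi_n=\sum_{i=0}^\infty\sigma_i .$$

The sets of the chain will be sublevel sets of $\varphi_n$. Directly from the definition,

$$e^{-\beta}\le\frac{\sigma_{i+1}}{\sigma_i}\le e,\qquad \operatorname{Lip}(\log\sigma_i)\le CM^{\min(i,n)},\qquad\operatorname{Lip}(\log\varphi_n)\le CM^n. \tag{9}$$

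Put

$$E_n=\{x\in\mathbb T:\varphi_n(x)\le e^{\beta n}\},\qquad Z_n=\{x\in B:\varphi_n(x)\le e^{\beta n/2}\}.$$

The set $E_n$ does not depend on $h$, and

$$\operatorname{vol}(E_n)\le e^{-\beta n/2}. \tag{10}$$

To see this, note that $\sigma_n\le e^{\beta n}$ on $E_n$, so that $\sum_{l<n}b(M^lx)\le2\beta n$ there. For even $l<n$, consider the event that $M^lx$ lies in the central child of the central $1$-cube. These events involve different base-$M$ digits of $x$, so they are independent. There are at least $n/2$ of them, each of probability $8\beta$. By Chernoff's inequality, a binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. This gives (10).

For $t>0$ let $\tau_t=G_{\{\varphi_n>t\}}1$. The next estimate is the main step. Its summability argument is akin to Benedicks' criterion for Denjoy domains [1].

**Lemma 4.2.** *There is $q\ge1$, depending only on $d$ and $\Lambda$, such that for $h\le r_n$, $t>0$ and $0<\theta\le1/2$,*

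$$\|\tau_t\|_\infty\le C/t,\qquad\text{and}\qquad J\tau_t<\theta^{-q}\ \text{ on }\{\varphi_n\le(1-\theta)t\}.$$

*Proof.* On $X_m$ we have $\sigma_{l+1}=e^{-\beta}\sigma_l$ for all $l\ge m$. Together with (9), this gives

$$\sum_{l\ge i}\sigma_l\le Ce^m\sigma_i\quad\text{on }X_{i+m},\qquad i,m\ge0. \tag{11}$$

In particular, $\varphi_n\le C_0e^m$ on $X_m$. If $t\ge C_0$, take the largest $m$ with $C_0e^m\le t$. Then Lemma 4.1 yields $\tau_t\le Cr_m\le Ce^{-m}\le C/t$. If $t<C_0$, use $\tau_t\le\Lambda$. This proves the first assertion.

For the second, fix a node $x$ with $\varphi_n(x)\le(1-\theta)t$, and set

$$R_i=t-\sum_{l\le i}\sigma_l(x)\ge\theta t,\qquad \eta_i=\frac{\sigma_i(x)}{R_i}.$$

Since $1+\eta_i=R_{i-1}/R_i$ with $R_{-1}=t$,

$$\prod_{i\ge0}(1+\eta_i)\le1/\theta. \tag{12}$$

For $|y-x|\le r_i$ and $l\le i$, (9) implies

$$\sigma_l(y)-\sigma_l(x)\le CM^{l-i}\sigma_l(x)\le C(e^\beta/M)^{i-l}\sigma_i(x).$$

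Sum over $l\le i$ and use (11) for the remaining terms. This gives a constant $C_1$ with

$$\varphi_n(y)\le t-R_i+C_1e^m\sigma_i(x)\qquad\text{for }y\in X_{i+m},\ |y-x|\le r_i. \tag{13}$$

Let $U_i=\{y\in B:|y-x|\le r_i,\ \varphi_n(y)>t\}$. If $C_1\eta_i\le1$, take the largest integer $m\ge0$ with $C_1e^m\eta_i\le1$. By (13), $U_i$ misses $X_{i+m}$. Lemma 4.1 then gives

$$G_{U_i}1\le Cr_{i+m}\le C\eta_ir_i. \tag{14}$$

Define

$$H_i=\max_{|y-x|\le r_i}\tau_t(y),\qquad s_i=1+\sum_{l\le i}\frac{H_l}{r_l}.$$

We claim that

$$H_{i+1}/r_{i+1}\le C\eta_is_i. \tag{15}$$

If $C_1\eta_i>1$, this follows from $H_{i+1}\le H_i$. Otherwise consider

$$w=\sum_{l=1}^iH_{l-1}\,(1-\chi_{x,r_{l+1}}).$$

This function is nonnegative and vanishes for $|y-x|\le r_{i+1}$. For $r_l<|y-x|\le r_{l-1}$ with $1\le l\le i$, it satisfies $w(y)\ge H_{l-1}\ge\tau_t(y)$. Hence $w\ge\tau_t$ off $U_i$. By (4), $|Sw|\le Cs_i$. The maximum principle on $U_i$ gives

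$$\tau_t\le w+Cs_i\,G_{U_i}1 .$$

Evaluating this for $|y-x|\le r_{i+1}$ and using (14) proves (15).

By (15) and Bernoulli's inequality, $s_{i+1}\le(1+\eta_i)^Cs_i$. Since $s_0\le1+\Lambda$, (12) yields $\sup_is_i\le C\theta^{-C}$. Summing over the shells $r_{i+1}<|y-x|\le r_i$ and using (3), we conclude that

$$J\tau_t(x)\le C\sum_{i\ge0}H_i/r_{i+1}\le C\theta^{-C}.$$

As $\theta\le1/2$, this is less than $\theta^{-q}$ for a suitable $q$. □

**Theorem 4.1.** *Assume (H). Let $h\le r_n$ and $D\ge2^q$. If $f\le1$ on $B$ and $f\le-D$ on $Z_n$, then*

$$\|v^k(f)\|_\infty\le Ce^{-\beta n/4}\qquad\text{for }0\le k\le\tfrac18\beta nD^{1/q}.$$

*Proof.* Let $\theta=D^{-1/q}$ and $t_k=(1-\theta)^ke^{\beta n/2}$. We show by induction that $v^k(f)\le\tau_{t_k}$. This is clear for $k=0$.

If it holds for $k$, then Lemma 4.2 gives $f+Jv^k(f)<-D+\theta^{-q}=0$ at all nodes with $\varphi_n\le t_{k+1}$. The next inactive set therefore lies in $\{\varphi_n>t_{k+1}\}$. Since $f\le1$, the maximum principle gives $v^{k+1}(f)\le\tau_{t_{k+1}}$.

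In the stated range of $k$ we have $t_k\ge e^{\beta n/2-2\theta k}\ge e^{\beta n/4}$. The first part of Lemma 4.2 completes the proof. □

To obtain lower bounds for $k_h$, we need data for which the standard start makes all nodes active while $u^*$ is not small. Let $\vartheta=(2\Lambda^2+1)/(2\Lambda^2+2)$ and

$$g_0=\cos(2\pi x_1)-\vartheta,\qquad\psi_0=1-\vartheta\cos(2\pi x_1)>0 .$$

The function $\cos(2\pi x_1)$ is an eigenvector of $S$ with eigenvalue

$$\kappa_1=\kappa+h^d\sum_{z\neq0}j(z)(1-\cos2\pi z_1)\ge\kappa+\Lambda^{-1}.$$

The choice of $\vartheta$ gives $\vartheta(\kappa+\Lambda^{-1})-\kappa\ge1/(2\Lambda)$. Consequently

$$G(g_0)_h\le1/\kappa_1-\vartheta/\kappa<0. \tag{16}$$

Moreover, both $g_0$ and $-S\psi_0=\vartheta\kappa_1\cos(2\pi x_1)-\kappa$ are at least $c$ on a fixed ball $|x|\le3r_*$. With $\chi_*=\chi_{0,r_*}$, there is thus $c_*>0$ such that, for $h\le r_*$,

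$$\langle(g_0)_h,\chi_*\rangle\ge2c_*,\qquad\langle-S\psi_0,\chi_*\rangle\ge2c_* . \tag{17}$$

Since $Su^*\ge f$, (4) gives $\langle f,\chi_*\rangle\le\langle u^*,S\chi_*\rangle\le C\|u^*\|_1$. Hence there is $\varepsilon_0>0$, depending only on $d$ and $\Lambda$, such that

$$\langle f,\chi_*\rangle\ge c_*\ \text{ and }\ \|u\|_\infty\le\varepsilon_0\quad\Longrightarrow\quad\|u^*-u\|_S>\varepsilon_0. \tag{18}$$

We put $a=\beta/(12(d+1)q\log M)$.

**Theorem 4.2.** *Assume (H), let $\psi=0$, and use the standard start. In each of the following statements the load is independent of $h$, and the inequality holds for all sufficiently small $h$.*

(a) *For every sufficiently small $\varepsilon>0$ there is a load with $\|g\|_{L^\infty}\le1$ and*

$$k_h(\varepsilon)\ge c\,\varepsilon^{-a}\log(1/h).$$

(b) *For every $1\le p<\infty$ there is a load $g\in L^p(\mathbb T)$ with*

$$k_h(\varepsilon_0)\ge h^{-a/p}.$$

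(c) *For every integer $m\ge0$ there is $a_m>0$ such that, for every sufficiently small $\varepsilon>0$, some smooth load with $\|g\|_{C^m}\le1$ satisfies*

$$k_h(\varepsilon)\ge\varepsilon^{-a_m}.$$

*Proof.* Let $g=g_0-\nu$ with $\nu\ge0$ and $\|\nu\|_{L^1}\le c_*$. By (16), $u^0<0$, so $u^{k+1}=v^k(f)$. By (17), $\langle f,\chi_*\rangle\ge c_*$ for $h\le r_*$.

Suppose that $n$ is large, $h\le r_n$, $D\ge2^q$, and $\nu\ge2D$ on $\{\varphi_n\le e^{\beta n}/2\}$. By (9), this set contains all points within distance $h$ of $Z_n$. Thus $f\le1$ on $B$ and $f\le-D$ on $Z_n$. Theorem 4.1 and (18) give

$$k_h(\varepsilon_0)\ge\tfrac18\beta nD^{1/q}. \tag{19}$$

In (a) and (b) we apply (19) with $n$ determined by $r_{n+1}<h\le r_n$. Then $n\ge\log(1/h)/(2\log M)$.

(a) Let $D=\varepsilon_0/(3\varepsilon)$ and $\nu=2D\,\mathbf 1_E$, where $E=\bigcup_{n\ge n_1}E_n$. By (10), $\|\nu\|_{L^1}\le c_*$ if $n_1$ is large. We have $|g|\le3D$. Dividing $g$ by $3D$ divides all errors by $3D$, so (19) proves the claim.

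(b) Let $D_n=e^{\beta n/(4p)}$ and $\nu=2\sum_{n\ge n_1}D_n\mathbf 1_{E_n}$. By (10),

$$\|\nu\|_{L^1}\le\|\nu\|_{L^p}\le2\sum_{n\ge n_1}e^{-\beta n/(4p)}\le c_*$$

if $n_1$ is large. Apply (19) with $D=D_n$, and note that $D_n^{1/q}\ge h^{-a/p}$.

(c) Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Take $D=e^{\beta n/4}$ and $\nu=2D\zeta(e^{-\beta n}\varphi_n)$. Then $\|\nu\|_{L^1}\le2e^{-\beta n/4}$. For large $n$, (19) gives $k_h(\varepsilon_0)\ge e^{\beta n/(4q)}$ for all $h\le r_n$.

The derivatives of $\varphi_n$ of order at most $m$ are bounded by $C_mM^{mn}\varphi_n$. Hence $\|g\|_{C^m}\le e^{C_mn}$. Divide $g$ by $e^{C_mn}$, and take the largest $n$ with $\varepsilon\le\varepsilon_0e^{-C_mn}$. □

Together with Corollary 3.1(a), part (a) shows that the worst count for bounded loads has the exact order $\log(1/h)$. Part (c) excludes any estimate $\|u^*-u^k\|_S\le C_m\varrho^k\|g\|_{C^m}$ with $\varrho<1$ and constants independent of $h$ and $g$.

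To pass from loads to obstacles we need a regularity estimate.

**Lemma 4.3.** *For every $s>0$ and $w\in\mathbb R^B$,*

$$\|w\|_\infty+\operatorname{Lip}(w)\le C_sh^{-s}\|Sw\|_\infty .$$

*Proof.* For $h\le r\le1$ let $P_r$ denote averaging over the nodes within distance $r$. By (H), the matrix $S'=S-(\Lambda r)^{-1}(\mathrm{Id}-P_r)$ has nonpositive off-diagonal entries and row sums $\kappa$. Hence $(\mathrm{Id}+\Lambda rS')^{-1}$ is a convolution with nonnegative weights of sum at most one. Furthermore,

$$w=(\mathrm{Id}+\Lambda rS')^{-1}(\Lambda rSw+P_rw).$$

Let $\omega$ be the modulus of continuity of $w$ on $B$, and let $h\le\delta\le r$. Two balls of radius $r$ whose centers are within distance $\delta$ differ in a fraction at most $C\delta/r$ of their nodes. Since $\omega(3r)\le6\omega(r)$, we obtain

$$\frac{\omega(\delta)}\delta\le C\,\frac r\delta\,\|Sw\|_\infty+C\,\frac{\omega(r)}r .$$

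Choose an integer $l\ge1/s$, and apply this with $(\delta,r)=(h^{i/l},h^{(i-1)/l})$ for $i=l,\dots,1$. The claim follows because $\omega(1)\le2\|w\|_\infty\le2\Lambda\|Sw\|_\infty$. □

For $0<\gamma<1$ let $c^\gamma$ be the closure of $C^\infty(\mathbb T)$ in $C^\gamma(\mathbb T)$. It is a Banach space that contains all Lipschitz functions.

**Theorem 4.3.** *Assume (H), let $g=0$ and $0<\gamma<1$, and use the standard start. There is an open ball around $\psi_0$ in $c^\gamma$, and a dense $G_\delta$ subset of this ball, such that every obstacle in the subset satisfies*

$$k_h(\varepsilon_0)\ge h^{-a(1-\gamma)}\qquad\text{for infinitely many }h.$$

*Proof.* Choose the ball so small that $\psi>0$ and $\langle-S\psi,\chi_*\rangle\ge c_*$ on it, for all $h\le r_*$. This is possible by (4) and (17). Then $u^0=-\psi<0$, so $u^{k+1}=v^k(-S\psi)$.

Put $K_h=\lceil h^{-a(1-\gamma)}\rceil$. For $l\in\mathbb N$, let $O_l$ be the interior of the set of all $\psi\in c^\gamma$ such that $\|v^{K_h}(-S\psi)\|_\infty<1/l$ for some $h<1/l$. By (18) and Baire's theorem, it suffices to prove that each $O_l$ is dense.

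Let $\psi_1$ be smooth, and put $L=1+\sup_h\|S\psi_1\|_\infty<\infty$. For small $h$ choose $n$ with $r_{n+1}<h\le r_n$. Set

$$s=aq(1-\gamma),\qquad D=h^{-s},\qquad \nu=2LD\,\mathbf 1_{Z_n},$$

and let $W\ge0$ be the multilinear interpolant of $G\nu$.

By (9), the grid cells centered at the nodes of $Z_n$ lie in $E_n$. Thus (10) gives $\|\mathbf 1_{Z_n}\|_1\le h^{c_1}$, where $c_1=\beta/(4\log M)$. By Lemma 4.3, with $P=C_sLh^{-2s}$,

$$\|W\|_\infty+\operatorname{Lip}(W)\le P,\qquad\int_{\mathbb T}W\le Ph^{c_1}.$$

The Lipschitz bound implies $\int W\ge c\|W\|_\infty^{d+1}P^{-d}$, and so $\|W\|_\infty\le CPh^{c_1/(d+1)}$. Interpolation yields

$$\|W\|_{C^\gamma}\le CPh^{c_1(1-\gamma)/(d+1)}=CPh^{3s}\longrightarrow0\qquad(h\to0).$$

For fixed $h$, every $\psi$ close enough to $\psi_1+W$ satisfies $-S\psi\le L-\nu$. If $h$ is small, Theorem 4.1 applies to $-S\psi/L$, and $K_h\le\beta nD^{1/q}/8$. Therefore $\|v^{K_h}(-S\psi)\|_\infty\le CLe^{-\beta n/4}<1/l$. Hence $\psi_1+W\in O_l$ for all small $h$, which proves density. □

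## 5. Model problems

### 5.1. The scalar-valued problem in a periodic slab

Let $\Omega=\mathbb T\times(0,1)$, with contact at the bottom and a zero Dirichlet condition at the top. On the uniform grid, use the energy $h^{d-1}\sum_e c_e(\nabla_eU)^2$, where $\nabla_eU$ is the difference of $U$ along the edge $e$. The weight $c_e$ is $1/2$ for edges in the bottom and $1$ otherwise. For $d=1$ this is the Dirichlet integral of linear finite elements on the standard triangulation. Let $S$ be the Schur complement divided by $h^d$. Then $\|u\|_S^2$ is the energy of the discrete harmonic extension $U$ of $u$.

**Proposition 5.1.** *This matrix satisfies (H), with $\kappa=1$ and $\Lambda$ depending only on $d$.*

*Proof.* We have

$$Su(x)=\frac{u(x)-U(x,h)}h+\frac1{2h}\sum_{y\sim x}\big(u(x)-u(y)\big), \tag{20}$$

where $y\sim x$ runs over the nearest neighbors in $B$. Further, $U(x,h)=\sum_z\Pi(z)u(x+z)$. Here $\Pi(z)=\Pi(-z)$ is the probability that simple random walk started at $(0,h)$ leaves the slab at $(z,0)$. Since $\sum_z\Pi(z)=1-h$, we obtain $\kappa=1$. It remains to show that $\Pi(z)$ is comparable to $m^{-d-1}$, where $m=|z|/h\ge1$.

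The corresponding exit probability for the lattice half-space is $O(m^{-d-1})$ [8, Section 8.1]. Summing over the periodic images of $z$ gives the upper bound.

For the lower bound, run the walk in continuous time with rate one along each edge. Its coordinates are then independent, and $\Pi(z)=\int_0^\infty q_t\,p_t(z)\,dt$. Here $p_t$ is the horizontal transition probability. The factor $q_t$ is the probability that the vertical coordinate is at level $1$ at time $t$ without having visited the levels $0$ and $N$.

Killing at level $2m\le N$ only decreases $q_t$. All terms in the resulting eigenfunction expansion are nonnegative, and the first gives

$$q_t\ge m^{-1}\sin^2\big(\pi/(2m)\big)\,e^{-\pi^2t/(4m^2)}.$$

For $m^2\le t\le2m^2$ we thus have $q_t\ge cm^{-3}$, while $p_t(z)\ge cm^{-d}$ by the local central limit theorem. Hence $\Pi(z)\ge cm^{-d-1}$. □

### 5.2. The scalar-valued problem on a square

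The lower bounds do not depend on periodicity. Consider the geometry of [5, Section 4.1]: $\Omega=(0,1)^2$, with a zero Dirichlet condition on $x_1=1$ and natural conditions on $x_1=0$ and $x_2=1$. Use linear elements on the standard triangulation. The constraint $u\ge0$ is imposed at the bottom nodes $x_1=0,h,\dots,1-h$. The load $g$ acts on the bottom, and errors are measured in the $H^1(\Omega)$ seminorm.

**Theorem 5.1.** *Statements (a)–(c) of Theorem 4.2 hold for this problem with the standard start, possibly with smaller positive constants.*

*Proof.* Let $S^\square$ be the Schur complement with each row divided by the mass of its node, which is $h/2$ at the corner and $h$ elsewhere. This scaling does not change the iterates. Let $S$ be the slab matrix for $d=1$. For even periodic $w\ge0$,

$$S^\square w\ge Sw-\|w\|_\infty. \tag{21}$$

Indeed, the slab extension $U$ of $w$ is even in $x_1$, so it satisfies the natural condition on $x_1=0$. By the discrete maximum principle, the extension of $w$ to the square is at most $\|w\|_\infty$, and hence at most $U+\|w\|_\infty x_2$. Comparing the bottom rows with (20) gives (21).

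The functions $\tau_t$ are even, and those used in the proof of Theorem 4.1 are at most $1/2$ for large $n$. With $\theta=D^{-1/q}$, (21) and Lemma 4.2 give

$$S^\square(2\tau_t)\ge1\ \text{ on }\{\varphi_n>t\},\qquad -S^\square(2\tau_t)<2D+1\ \text{ on }\{\varphi_n\le(1-\theta)t\}.$$

The induction in that proof therefore yields $v^k\le2\tau_{t_k}$, provided that $f\le1$ everywhere and $f\le-2D-1$ on $Z_n$.

Now take $g=g_0-2\nu$, with $\nu$ as in the proof of Theorem 4.2 and

$$g_0=\cos(3\pi x_1/2)-\tfrac12\cos(\pi x_1/2).$$

By separation of variables, $\cos(\xi x_1)$ is an eigenvector of $S^\square$ for $\xi=\pi/2$ and $\xi=3\pi/2$. Its eigenvalue tends to $\xi\tanh\xi$ as $h\to0$, and the ratio of the two limits exceeds $3$. Since $\cos(3\pi x_1/2)\le\cos(\pi x_1/2)$ on $[0,1]$, we get $u^0<0$ at all contact nodes for small $h$. Hence $u^{k+1}=v^k$.

We have $g_0\ge1/4$ on some interval $[0,2r]$. Test the variational inequality with the interpolant of $(r-x_1)^+$. If $h$ and $\|\nu\|_{L^1}$ are small, this gives $|u^*|_{H^1}\ge c$. On the other hand, $|v^k|_{H^1}^2=\int_0^1gv^k\le\|v^k\|_\infty$. Thus (19) holds with a suitable $\varepsilon_0$, and the three choices of $\nu$ conclude the proof as before. □

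### 5.3. Symmetric cracks and the elastic half-space

In a scalar symmetric crack problem the gap is fixed at zero outside a set $B'\subset B$, so the matrix is a principal submatrix of $S$. If $S$ satisfies (H), $|f|\le F$ and $0<\varepsilon\le F$, then

$$k_h(\varepsilon)\le C(F/\varepsilon)^2\log(1/h)$$

for every $B'$ and any start, with $C$ independent of the shape of the crack. Indeed, the proof of Theorem 3.1 with $\rho=0$ uses no translations. It applies with $A_k\subset B'$ and with $\mu_k$ restricted to $B'$. Lemma 3.1 is used after extending $f$ and $w_k$ by zero, and $G$ is replaced by $G_{B'}\le G$.

The normal stiffness of a frictionless isotropic elastic half-space is a multiple of $(-\Delta)^{1/2}$. Sample its periodized kernel at the nodes, and add a spring $\kappa>0$ to remove the rigid translation. The resulting matrix satisfies (H), so Sections 3 and 4 apply to this contact model as well.
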